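# Every Instrument Is a Latent Shift, up to Its Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrument-guided representation learning assumes that, after an invertible change of coordinates, an instrument $Z$ acts on a high-dimensional treatment $X$ by adding a shift to independent noise. Existing theory describes what is identified when this holds. We ask how wrong the assumption can be. For every joint law with a non-atomic treatment, we prove that the total variation distance to the latent shift model is at most the mutual information $I(Z;X)$. This removes the square root from the bound that Pinsker's inequality gives, and log-concave noise suffices. The constant $1$ is optimal. To show this, we derive a sharp instrumental inequality for latent shifts and use it to compute the exact misfit of a design with three instrument values. Finally, for additively confounded outcomes, our construction gives a representation in which two-stage least squares finds an improving intervention without any structural model for the treatment.

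## 1 Introduction

Instrumental variable (IV) analysis is difficult when the treatment is a clinical record or an image and there are few instruments. Lin, Lan and Syrgkanis [1] address this by encoding the treatment invertibly as $(D,V)$, with $D=AZ+U$ and $Z,U,V$ jointly independent. Their instrument-regularized auto-encoder (IRAE) penalizes violations of this independence. They then run IV regression on $D$, shift $D$ in the estimated direction, and decode. Their guarantees assume that the data come from such a model.

The encoder and the noise law are both nonparametric, so it is unclear how much this assumption says. Consider the hospital setting that motivates [1]. Bed capacity might simply change the probability that a patient follows one of two pathways, and nothing in that mechanism resembles an additive shift. *How close to independence can the best encoder come when the data are arbitrary?*

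Let $\Delta$ be the infimum of the violation over all encoders, measured in total variation. Taking $A=0$ and applying Pinsker's inequality gives $\Delta\le\sqrt{I(Z;X)/2}$. Our main result is
$$\Delta\le I(Z;X),$$
with no dependence on the dimension, the number of instrument values or the overlap (Theorem 3.1). For a two-pathway design of strength $\beta$, we show that $\Delta=\beta^2/(4+4\beta)$ exactly, while $I(Z;X)=\beta^2/4+O(\beta^4)$ (Theorem 4.2).

The model therefore restricts the data, but only at second order in the strength of the instrument. An encoder that reduces the dependence from order $\sqrt I$ to order $I$ gives no evidence of a shift mechanism, because every mechanism allows that reduction. This first-order accuracy is also useful: it is enough to find improving interventions (Theorem 5.2).

Earlier work on latent shifts studies identification and extrapolation within the model. This includes [1], the Rep4Ex method of Saengkyongam et al. [2], and the Gaussian perturbation model of von Kügelgen et al. [3]. Yi et al. [4] give a general framework for such results. We know of no earlier bound on the misfit for arbitrary data other than the one from Pinsker's inequality.

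The closest existence results come from differential privacy. Awan and Vadhan [5] show that every nontrivial symmetric testing problem between *two* laws is equivalent to testing $N$ against $N+1$, for some real random variable $N$. Awan and Dong [6] characterize when $N$ can be log-concave. We treat any number of laws at once, where an exact representation can fail to exist, and we quantify the failure.

Our main tool is the moment measure theorem of Cordero-Erausquin and Klartag [7]. In statistical language, it says that every centered, non-degenerate law is the law of the score of a log-concave location family. We apply it to truncated log-likelihood ratios. Appendix A credits the other ideas we use.

## 2 Problem Statement: Measuring the Misfit of a Representation

Let $(Z,X)$ have law $P$ on a product $\mathcal Z\times\mathcal X$ of standard Borel spaces. Write $P_Z,P_X$ for the marginals and $P_z$ for the law of $X$ given $Z=z$. For a signed measure, $\|\cdot\|$ is the total variation norm, and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|$. Push-forward by $e$ is written $e_\#$. Logarithms are natural.

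**Structural equation model.** The treatment equations of [1], with a general first stage $a$, are
$$D=a(Z)+U,\qquad X=f(D,V),\qquad (U,V)\perp\!\!\!\perp Z,\qquad f\text{ invertible}. \tag{1}$$
In [1], $a(Z)=AZ$. For a categorical instrument in one-hot coding, every first stage has this form. The non-linear theory of [1] also requires $U\perp\!\!\!\perp V$. Our constructions meet this extra requirement, and our lower bounds do not use it.

**Representations and their misfit.** A *representation* consists of:

- an injective Borel encoder $e=(e_D,e_V):\mathcal X\to\mathbb R^r\times\mathcal V$, where $r\ge0$ and $\mathcal V$ is standard Borel;
- a Borel first stage $a:\mathcal Z\to\mathbb R^r$;
- a noise law $M$ on $\mathbb R^r\times\mathcal V$.

Injectivity is the perfect reconstruction condition of [1]. Put $(\tilde D,\tilde V)=e(X)$ and $\tilde U=\tilde D-a(Z)$. Let $Q_z$ be the law of $(U+a(z),V)$ when $(U,V)\sim M$. The *misfit* of the representation is
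$$\mathrm{TV}\big(\mathrm{Law}(Z,\tilde U,\tilde V),\,P_Z\otimes M\big)=\mathbb E[t_Z],\qquad t_z:=\mathrm{TV}(e_\#P_z,Q_z). \tag{2}$$
If $e$ is bijective, this is the distance between $P$ and the law generated by (1) with $f=e^{-1}$. We define $\Delta(P)$ as the infimum of (2) over all representations. All our statements concern population distributions.

## 3 Fitting Arbitrary Data: The Upper Bound

**Theorem 3.1.** *If $P_X$ is non-atomic, then*
$$\Delta(P)\le I(Z;X).$$
*More precisely, for every $\varepsilon>0$ there is a representation with misfit at most $I(Z;X)+\varepsilon$ in which $e$ is bijective, $M=\mu\otimes\nu$, and $\mu$ has a centered, positive, log-concave density.*

*If $Z$ takes $K$ values, we can take $r\le K$ and $A$ of full row rank, and the following also hold.*

*(a) If $X$ has a density on $\mathbb R^m$ with $m>K$, then $\nu$ can be standard Gaussian and $e$ can be a $C^\infty$ diffeomorphism of $\mathbb R^m$ that is the identity outside a compact set.*

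*(b) If the law of $X$ given the posterior vector $(\Pr(Z=z\mid X))_z$ is almost surely non-atomic, then a Borel encoder achieves $t_z\le \mathrm{KL}(P_z\,\|\,P_X)$ for all $z$ simultaneously. In particular, it achieves $\varepsilon=0$.*

In part (a), the encoder and decoder have bounded derivatives, as [1] requires. The bounds may depend on $P$ and $\varepsilon$. For a continuous instrument, our first stage is linear in finitely many bin indicators of $Z$, and $r$ may grow as $\varepsilon\to0$.

The construction rests on a lemma that turns a prescribed statistic into the score of a latent shift.

**Lemma 3.2 (Moment encoder).** *Let $R$ be a law on $\mathcal X$. Let $T:\mathcal X\to\mathbb R^r$ be bounded and Borel, with $\mathbb E_R[T]=0$ and $\Sigma=\mathbb E_R[TT^\top]\succ0$. Suppose that under $R$ the law of $X$ given $T$ is almost surely non-atomic. Fix a non-atomic law $\nu$ on $\mathcal V$.*

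*Then there are a centered law $\mu$ with density $e^{-\psi}$, where $\psi:\mathbb R^r\to\mathbb R$ is convex and Lipschitz, and a Borel bijection $e:\mathcal X\to\mathbb R^r\times\mathcal V$, such that*

*(i) $e_\#R=\mu\otimes\nu$ and $\nabla\psi(e_D(X))=T(X)$ almost surely under $R$.*

*For $a\in\mathbb R^r$, let $R_a$ be the law of $e^{-1}(e_D(X)+a,e_V(X))$ when $X\sim R$. It has a density $\ell_a$ with respect to $R$, and*

*(ii) $\ell_a\le\exp(a^\top T)$ almost surely under $R$;*

*(iii) $\mathbb E_R(\ell_a-1-a^\top T)_+\le\frac12a^\top\Sigma a$.*

To obtain Theorem 3.1, we take $R=P_X$ and $L_z=dP_z/dR$. We would like $a(z)^\top T=\log L_z$, but $\log L_z$ has negative mean unless $L_z\equiv1$. We therefore replace $L_z$ by $\max(L_z,c_z)$, with $c_z$ chosen so that the logarithm is centered. By (ii), the misfit is at most the mass added by this replacement. That mass is at most $\mathrm{KL}(P_z\|R)$.

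For exponential families, the lemma gives a mixture decomposition and keeps the first stage linear in a continuous instrument.

**Corollary 3.3.** *Let $R,T$ be as in Lemma 3.2, and suppose that $dP_z/dR=\exp\big((Az)^\top T-\kappa(z)\big)$. Then $\kappa(z)=\mathrm{KL}(R\|P_z)$, and the moment encoder with $a(z)=Az$ and $M=\mu\otimes\nu$ satisfies*
$$e_\#P_z\ge e^{-\kappa(z)}Q_z\qquad\text{for every }z.$$

Thus a fraction $e^{-\kappa(z)}$ of the population at each instrument value follows model (1) exactly.

## 4 Fitting Arbitrary Data: The Lower Bound

Latent shifts commute, and this has observable consequences.

**Theorem 4.1 (Instrumental inequality for latent shifts).** *Let $0,1,\dots,k$ be values of $Z$ with positive probability. Let $p_0,\dots,p_k$ be densities of $P_0,\dots,P_k$ with respect to a common measure. Every representation satisfies, for all $\lambda\in[0,1)^k$,*
$$\int\Big(p_0-\max_{1\le i\le k}\lambda_ip_i\Big)_+\;+\;t_0+\sum_{i=1}^k\lambda_it_i\;\ge\;\prod_{i=1}^k(1-\lambda_i). \tag{3}$$
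*In particular, under model (1) the integral alone is at least $\prod_i(1-\lambda_i)$. For every $\lambda$, some model of the form (1) attains equality.*

For arbitrary laws, the integral is at least $1-\sum_i\lambda_i$. So (3) says nothing about two instrument values, and it becomes a restriction at three.

The inequality can be read from a classifier of $Z$. Let $w_z=\Pr(Z=z)$ and $\pi_z(X)=\Pr(Z=z\mid X)$, and suppose that $0$ is strictly the most frequent value. Taking $\lambda_i=w_i/w_0$ shows that model (1) forces
$$\mathbb E\Big(\pi_0(X)-\max_{i\ge1}\pi_i(X)\Big)_+\ge w_0\prod_{i\ge1}\Big(1-\frac{w_i}{w_0}\Big).$$

**The two-pathway design.** Let $F$ and $G$ be non-atomic laws describing the treatment records along two pathways. Let $Z$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For a strength $\beta\in(0,1]$, set
$$P_z=\frac{1+\beta z}{2}\,F+\frac{1-\beta z}{2}\,G. \tag{4}$$
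The pathway can be read from the record exactly when $F$ and $G$ are mutually singular.

**Theorem 4.2.** *If $F$ and $G$ are mutually singular, then*
$$\Delta(P)=\frac{\beta^2}{4(1+\beta)}.$$
*The infimum is attained with $r=1$, standard Laplace noise $U$ independent of $V$, and the linear first stage $a(z)=z\log(1+\beta)$. Moreover, $\Delta(P)/I(Z;X)\to1$ as $\beta\to0$. Hence the constant in Theorem 3.1 cannot be improved.*

The quadratic order persists when the pathways overlap.

**Proposition 4.3.** *For arbitrary $F$ and $G$, the design (4) has $\Delta(P)\ge\beta^2\,\mathrm{TV}(F,G)^2/32$.*

The freedom to choose the noise law is essential for the upper bound.

**Proposition 4.4.** *In the setting of Theorem 4.2, restrict to $M=\mu\otimes\nu$ with $\mu$ Gaussian, of any dimension and covariance. There is a constant $c>0$ such that, for all small $\beta$, every such representation has misfit at least $c\beta$.*

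## 5 Improving Interventions without a First-Stage Model

The procedure of [1] solves the two-stage least squares equation
$$\mathbb E[Z(Y-\tilde\theta^\top\tilde D)]=0 \tag{5}$$
and moves $\tilde D$ in the direction of $\tilde\theta$. With the moment encoder, this procedure is valid whether or not (1) holds. We use the additive outcome model of nonparametric IV [8], without completeness.

**Assumption 5.1.** The instrument $Z\in\mathbb R^k$ is bounded and centered. The statistic $T=\mathbb E[Z\mid X]$ has covariance $\Sigma\succ0$, and the law of $X$ given $T$ is almost surely non-atomic. The outcome under treatment $x$ is $g(x)+\xi$. Here $g$ takes values in an interval of length $b>0$, $\xi$ is integrable, and $\mathbb E[Z\xi]=0$.

**Theorem 5.2.** *Under Assumption 5.1, let $e$ be the moment encoder for $R=P_X$ and $T$. Then (5) has the unique solution $\tilde\theta=\mathbb E[ZY]$. For every $a\in\mathbb R^k$, the outcome $Y_a$ under the treatment $e^{-1}(\tilde D+a,\tilde V)$ satisfies*
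$$\big|\mathbb E[Y_a-Y]-a^\top\tilde\theta\big|\le\tfrac b2\,a^\top\Sigma a .$$

If $\tilde\theta\ne0$ and $u=\tilde\theta/|\tilde\theta|$, this gives $\mathbb E[Y_{\alpha u}-Y]=\alpha|\tilde\theta|+O(\alpha^2)$, which is the form of the guarantee in [1]. The step $a=\Sigma^{-1}\tilde\theta/b$ gains at least $\tilde\theta^\top\Sigma^{-1}\tilde\theta/(2b)$. The numerator is the variance of the linear projection of $g(X)$ on $T$.

**Remark 5.3.** The two guarantees are not nested. Theorem 5.2 drops the treatment model and completeness, while [1] allows the confounder to interact with $V$ in the outcome. Also, Theorem 5.2 concerns our Borel encoder. We make no claim that minimizing the IRAE loss finds it.

## A Further Related Work

**Testability of instruments.** Pearl's inequality [9] restricts the law of a discrete treatment and an outcome given an instrument. Gunsilius [10] shows that instrument validity is untestable for continuous treatments without further structure. Inequality (3) involves no outcome. It concerns the additive structure of the first stage.

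**Translation experiments.** Torgersen [11] compares location families with one another. Le Cam's theory [12] approximates regular experiments by Gaussian shifts as the number of observations grows. An encoder sees a single observation, and Proposition 4.4 shows that Gaussian shifts do not suffice in that case. Awan and Dong [6, Theorem 4.8] rule out certain multivariate noise laws by chaining likelihood ratio constraints until integrability fails. That argument is a qualitative relative of our proof of (3).

**Borrowed techniques.** The binomial estimate behind Proposition 4.3 is classical for commuting contractions [13]. Theorem 5.2 uses the known fact that some linear functionals of $g$ are identified without completeness [14]. Lemma E.1 is a standard fact from Rokhlin's theory of measurable partitions. Lemma E.2 follows the method of approximating maps by rearrangements of boxes, as in [15].

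## B Proof of the Upper Bound

We use the following result.

**Moment measure theorem** [7, Theorem 2]. *Let $\gamma$ be a probability measure on $\mathbb R^r$ with finite first moment and mean zero, not supported in a proper subspace. Then there is a lower semicontinuous convex $\psi:\mathbb R^r\to\mathbb R\cup\{+\infty\}$ such that $e^{-\psi}$ is a probability density whose push-forward under $\nabla\psi$ is $\gamma$. The set of discontinuity points of $\psi$ has zero $(r-1)$-dimensional Hausdorff measure.*

**Proof of Lemma 3.2.** If $r=0$, the claim is Lemma E.1 with constant statistics. Otherwise, apply the theorem to the law of $T$. An integrable log-concave density decays exponentially, so we may translate $\psi$ to make $\mu$ centered.

Let $\Omega$ be the interior of $\{\psi<\infty\}$. Since $T$ is bounded, $\nabla\psi$ is essentially bounded on $\Omega$, so $\psi$ is Lipschitz there. If $\Omega\neq\mathbb R^r$, then $\partial\Omega$ has positive $(r-1)$-dimensional measure. Each of its points is a discontinuity, since $\psi$ is locally bounded from inside and infinite outside $\overline\Omega$. This is impossible, so $\Omega=\mathbb R^r$.

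Under $\mu\otimes\nu$, the statistic $(d,v)\mapsto\nabla\psi(d)$ has the same law as $T$. The conditional laws given this statistic have $\nu$ as a factor, so they are non-atomic. Lemma E.1 now gives $e$ and proves (i).

Write $d=e_D(x)$. Since $e$ is a bijection,
$$\ell_a(x)=\exp\big(\psi(d)-\psi(d-a)\big).$$
Convexity gives $\psi(d-a)\ge\psi(d)-a^\top\nabla\psi(d)$, which proves (ii).

For (iii), fix a point $d$ where $\psi$ is differentiable. Put $\phi(t)=\psi(d-ta)$ and $\rho=e^{-\phi}$. Since $\phi$ is convex, in the sense of measures
$$\rho''=(\phi')^2\rho-\rho\,\phi''\le(\phi')^2\rho .$$
Integrating twice gives
$$e^{-\psi(d-a)}-\big(1+a^\top\nabla\psi(d)\big)e^{-\psi(d)}\le\int_0^1(1-t)\,\phi'(t)^2\rho(t)\,dt.$$
The right side is nonnegative, so it also bounds the positive part of the left side. By Tonelli's theorem and translation invariance, its integral over $d$ equals $\frac12\int(a^\top\nabla\psi)^2e^{-\psi}=\frac12a^\top\Sigma a$. ∎

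**Proof of Theorem 3.1.**

*Step 1: part (b).* Let $R=P_X$ and $L_z=dP_z/dR=\pi_z/w_z$, which is bounded. We choose $c_z\in(0,1]$ such that
$$S_z:=\log\max(L_z,c_z)\qquad\text{satisfies}\qquad\mathbb E_R[S_z]=0. \tag{6}$$
If $L_z=1$ almost surely, take $c_z=1$. Otherwise, the function $c\mapsto\mathbb E_R\log\max(L_z,c)$ is continuous on $(0,1]$ and nonnegative at $1$. As $c\downarrow0$ it tends to $\mathbb E_R\log L_z$, which lies in $[-\infty,0)$ by Jensen's inequality. So $c_z$ exists.

The vector $S=(S_z)_z\in\mathbb R^K$ is bounded and centered. Let the rows of $A\in\mathbb R^{r\times K}$ be an orthonormal basis of the linear span of its support. Put $T=AS$, and let $a(z)$ be column $z$ of $A$. Then $T$ has nonsingular covariance, and $S_z=a(z)^\top T$ almost surely.

Since $T$ is a function of the posterior vector, the conditional laws of $X$ given $T$ are mixtures of non-atomic laws, and hence non-atomic. Apply Lemma 3.2 and set $M=\mu\otimes\nu$. Then $Q_z=e_\#R_{a(z)}$, and (ii) gives $\ell_{a(z)}\le\max(L_z,c_z)$. Therefore
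$$t_z=\mathbb E_R(\ell_{a(z)}-L_z)_+\le\mathbb E_R(c_z-L_z)_+ . \tag{7}$$

Write $c=c_z$ and define, for $l\ge0$,
$$\chi(l)=(c-l)_+-c\log\max(l,c)+c(l-1).$$
By (6) and $\mathbb E_RL_z=1$, the right side of (7) equals $\mathbb E_R\chi(L_z)$. The derivative $\chi'(l)=c-c/\max(l,c)$ is Lipschitz. Since $c\le1$, we have $\chi(1)=\chi'(1)=0$. Almost everywhere,
$$\chi''(l)=\frac{c}{l^2}\,\mathbf 1\{l>c\}\le\frac1l .$$
Integrating twice from $1$ gives $\chi(l)\le l\log l-l+1$, including at $l=0$ by continuity. Hence $t_z\le\mathrm{KL}(P_z\|R)$. Averaging over $z$ gives misfit at most $I(Z;X)$.

*Step 2: the general case.* We may assume $I(Z;X)<\infty$. Then $P$ has a density $L$ with respect to $P_Z\otimes P_X$. By martingale convergence, there are finite Borel partitions of $\mathcal Z$ and $\mathcal X$ such that the average $L'$ of $L$ over product cells is within $\varepsilon$ of $L$ in $L^1$. We merge null cells into other cells. If $Z$ takes finitely many values, we partition $\mathcal Z$ into these values.

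The law $P'=L'\cdot(P_Z\otimes P_X)$ has the same marginals as $P$, and $\mathrm{TV}(P,P')\le\varepsilon/2$. By Jensen's inequality, its mutual information is at most that of $P$.

Under $P'$, the law of $X$ given $Z$ depends only on the cell of $Z$, and the posterior of that cell takes finitely many values. Since $P_X$ is non-atomic, Step 1 applies with the cell as the instrument. Replacing $P'$ by $P$ changes the misfit (2) by at most $\varepsilon/2$.

*Step 3: part (a).* In Step 2, let $\nu$ be standard Gaussian on $\mathbb R^{m-r}$. Let $E_1,\dots,E_J$ be the cells of $\mathcal X$, and put $E_j'=e(E_j)$. Then $e_\#(P_X|_{E_j})=M|_{E_j'}$. By Lemma E.2, there is a diffeomorphism $\hat e$ of the required kind with
$$\sum_j\big\|\hat e_\#(P_X|_{E_j})-M|_{E_j'}\big\|\le\varepsilon .$$
We have $P_z'=\sum_jL'_{zj}\,P_X|_{E_j}$, where the constants $L'_{zj}\ge0$ satisfy $\sum_zw_zL'_{zj}=1$. Hence
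$$\sum_zw_z\,\mathrm{TV}(\hat e_\#P'_z,e_\#P'_z)\le\varepsilon/2 .$$
Together with Step 2, this shows that $(\hat e,a,M)$ has misfit at most $I(Z;X)+\varepsilon$ under $P$. ∎

**Proof of Corollary 3.3.** Since $T$ is centered, $\mathrm{KL}(R\|P_z)=\kappa(z)$. Lemma 3.2(ii) gives $R_{Az}\le e^{\kappa(z)}P_z$. Push both sides forward by the encoder. ∎

## C Proof of the Lower Bounds

Let $\tau_i$ be the operator that translates a measure on $\mathbb R^r\times\mathcal V$ by $(a(i)-a(0),0)$. Thus $Q_i=\tau_iQ_0$. These operators commute. They preserve the norm, the order, and the maximum $\vee$ of measures.

**Proof of Theorem 4.1.** Use multi-index notation and put
$$H=\Big(Q_0-\bigvee_i\lambda_i\tau_iQ_0\Big)_+,\qquad \Gamma=\sum_{n\in\mathbb N_0^k}\lambda^n\tau^nH .$$
Then $\|\Gamma\|=\|H\|/\prod_i(1-\lambda_i)$. We claim that $Q_0\le\Gamma$.

By commutativity, $\lambda_i\tau_i\Gamma$ is the part of the sum with $n_i\ge1$. So $\lambda_i\tau_i\Gamma\le\Gamma-H$ for every $i$. Let $W=(Q_0-\Gamma)_+$. Then
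$$Q_0\le H+\bigvee_i\lambda_i\tau_iQ_0\le H+\bigvee_i\lambda_i\tau_i(\Gamma+W)\le\Gamma+\bigvee_i\lambda_i\tau_iW .$$
Hence $W\le\bigvee_i\lambda_i\tau_iW$. Iterating $N$ times and using commutativity again,
$$W\le\bigvee_{|n|=N}\lambda^n\tau^nW,\qquad\text{so}\qquad\|W\|\le\|W\|\sum_{|n|=N}\lambda^n .$$
The last sum tends to zero as $N\to\infty$, since $\sum_n\lambda^n$ converges. Thus $W=0$, which proves the claim. Comparing masses gives $\|H\|\ge\prod_i(1-\lambda_i)$.

Now write $\hat P_z=e_\#P_z$. Comparing densities pointwise,
$$H\le\Big(\hat P_0-\bigvee_i\lambda_i\hat P_i\Big)_++(Q_0-\hat P_0)_++\sum_i\lambda_i(\hat P_i-Q_i)_+ .$$
An injective Borel map is a Borel isomorphism onto its image [16, §15]. So the first term on the right has mass equal to the integral in (3). Taking masses proves (3).

For equality, take $X=(D,V)$, let $a(0)=0$, and let $a(i)$ be the $i$-th unit vector of $\mathbb R^k$. Let $U$ be independent of $V$, with mass function $q(n)=\prod_i(1-\lambda_i)\lambda_i^{n_i}$ on $\mathbb N_0^k$. Then $\lambda_iq(n-a(i))=q(n)\mathbf 1\{n_i\ge1\}$. Only $n=0$ contributes to the integral, which equals $\prod_i(1-\lambda_i)$. ∎

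**Proof of Theorem 4.2.** Let $T=1$ on a set that carries $F$ and is null for $G$, and let $T=-1$ elsewhere. With $R=P_0=P_X$, we have $dP_z/dR=1+\beta zT$.

*Lower bound.* Apply (3) with weight $\lambda=1/(1+\beta)$ for each of the values $\pm1$. Since $P_1\vee P_{-1}=(1+\beta)P_0$, the integral vanishes. Hence $t_0+\lambda(t_1+t_{-1})\ge(1-\lambda)^2$. As $\lambda\ge\frac12$, the misfit satisfies
$$\frac{2t_0+t_1+t_{-1}}4\ge\frac{t_0+\lambda(t_1+t_{-1})}{4\lambda}\ge\frac{(1-\lambda)^2}{4\lambda}=\frac{\beta^2}{4(1+\beta)} .$$

*Upper bound.* In the proof of Lemma 3.2 we may take $\psi(d)=|d|+\log2$, since $T$ is uniform on $\{\pm1\}$. Let $a(z)=z\log(1+\beta)$. Then $t_0=0$. For $z=\pm1$, part (ii) gives $\ell_{a(z)}\le(1+\beta)^{zT}$.

Where $zT=1$, this bound equals $dP_z/dR$. Where $zT=-1$, it exceeds $dP_z/dR$ by
$$\frac1{1+\beta}-(1-\beta)=\frac{\beta^2}{1+\beta}.$$
So $t_{\pm1}\le\beta^2/(2+2\beta)$, and the misfit matches the lower bound.

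Finally,
$$I(Z;X)=\tfrac14\big[(1+\beta)\log(1+\beta)+(1-\beta)\log(1-\beta)\big]=\tfrac14\beta^2+O(\beta^4).\qquad∎$$

**Proof of Proposition 4.3.** Fix a representation and put $s=t_0+\frac12(t_1+t_{-1})$, which is twice its misfit. Let
$$\delta=\mathrm{TV}(P_1,P_{-1})=\beta\,\mathrm{TV}(F,G),\qquad B=\tfrac12(\tau_1+\tau_{-1}),\qquad C=\tfrac12(\tau_1-\tau_{-1}).$$
Since $P_0=\frac12(P_1+P_{-1})$, the triangle inequality gives
$$\|Q_0-BQ_0\|\le2s,\qquad\|CQ_0\|\ge\delta-2s .$$
By commutativity,
$$CB^j=\sum_{l=0}^{j+1}2^{-(j+1)}\binom{j+1}{l}\frac{2l-j-1}{j+1}\,\tau_1^l\tau_{-1}^{j+1-l}.$$
By Cauchy–Schwarz and the formula for the binomial variance, this operator has norm at most $(j+1)^{-1/2}$. For $n\ge1$ we have
$$CQ_0=CB^nQ_0+\sum_{j=0}^{n-1}CB^j(Q_0-BQ_0),\qquad\sum_{j=0}^{n-1}(j+1)^{-1/2}\le2\sqrt n-1 .$$
Together these give $\delta\le(n+1)^{-1/2}+4s\sqrt n$.

If $0<s\le\frac14$, take $n=\lfloor1/(4s)\rfloor$ to get $\delta\le4\sqrt s$. The same bound is trivial for $s>\frac14$, and it follows for $s=0$ by letting $n\to\infty$. Thus the misfit $s/2$ is at least $\delta^2/32$. ∎

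**Proof of Proposition 4.4.** Suppose instead that the misfit is $o(\beta)$ along a sequence $\beta\to0$. Then $t_0,t_1=o(\beta)$, so $\mathrm{TV}(Q_0,Q_1)=\beta/2+o(\beta)$.

The laws $Q_0,Q_1$ differ by a Gaussian shift. Its Mahalanobis length must therefore be $\sigma=\sqrt{\pi/2}\,\beta+o(\beta)$. With $N$ standard normal, dominated convergence gives
$$\big\|(Q_1-(1+\beta)Q_0)_+\big\|=\mathbb E\big(e^{\sigma N-\sigma^2/2}-1-\beta\big)_+=\beta\,\mathbb E\big(\sqrt{\pi/2}\,N-1\big)_++o(\beta).$$
But $P_1\le(1+\beta)P_0$, so the left side is at most $t_1+(1+\beta)t_0=o(\beta)$. This is a contradiction. ∎

## D Proof of the Improvement Guarantee

**Proof of Theorem 5.2.** Since $\tilde D$ is a function of $X$, Lemma 3.2(i) gives
$$\mathbb E[Z\tilde D^\top]=\mathbb E[T\tilde D^\top]=\int\nabla\psi(y)\,y^\top e^{-\psi(y)}\,dy=I_k .$$
The last step is integration by parts. It is valid because $\psi$ is Lipschitz and $e^{-\psi}$ decays exponentially. So (5) has the unique solution
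$$\tilde\theta=\mathbb E[ZY]=\mathbb E[Zg(X)]=\mathbb E[Tg(X)].$$
Put $\zeta=\ell_a-1-a^\top T$. By additivity of the outcome,
$$\mathbb E[Y_a-Y]=\mathbb E_R[g\,(\ell_a-1)]=a^\top\tilde\theta+\mathbb E_R[g\,\zeta].$$
Since $\mathbb E_R\zeta=0$ and the range of $g$ has length at most $b$, we have $|\mathbb E_R[g\zeta]|\le b\,\mathbb E_R\zeta_+$. Lemma 3.2(iii) completes the proof. ∎

## E Auxiliary Lemmas

**Lemma E.1.** *Let $R,R'$ be laws on standard Borel spaces. Let $T,T'$ be Borel maps into $\mathbb R^r$ with $T_\#R=T'_\#R'$. Suppose that the conditional laws of $R$ given $T$, and of $R'$ given $T'$, are almost surely non-atomic. Then there is a Borel bijection $e$ with $e_\#R=R'$ and $T'\circ e=T$ almost surely.*

*Proof.* Both spaces are uncountable, so we may identify them with $\mathbb R$ [16, §15]. Let $F_t$ be the conditional distribution function under $R$ given $T=t$. It is continuous for almost every $t$. Hence the map
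$$x\mapsto\big(T(x),F_{T(x)}(x)\big)$$
sends $R$ to $T_\#R\otimes\mathrm{Unif}[0,1]$. The conditional quantile function recovers $x$ almost surely, so this map is injective on a Borel set of full measure. Construct the analogous map for $R'$.

The images of these two sets are Borel and have full measure. Intersect them and remove an uncountable Borel null set. Composing the first map with the inverse of the second gives a bijection, with the required properties, between two Borel sets of full measure. Their complements are uncountable Borel null sets. Extend the bijection by any Borel isomorphism between these complements. ∎

**Lemma E.2.** *Let $R,R'$ be laws with densities on $\mathbb R^m$, where $m\ge2$. Let $(E_j)$ and $(E_j')$ be finite Borel partitions with $R(E_j)=R'(E_j')=c_j>0$. For every $\varepsilon>0$ there is a $C^\infty$ diffeomorphism $\hat e$, equal to the identity outside a compact set, such that*
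$$\sum_j\big\|\hat e_\#(R|_{E_j})-R'|_{E_j'}\big\|\le\varepsilon .$$

*Proof.* Assume $\varepsilon<1$ and put $\delta=\varepsilon/6$. By inner regularity, each $E_j$ contains a compact set carrying all but $\delta c_j/4$ of its mass. These compact sets have disjoint open neighborhoods.

Approximating densities in $L^1$ inside these neighborhoods gives measures $\sigma_j$ with $\|R|_{E_j}-\sigma_j\|\le\delta c_j/2$. We take each $\sigma_j$ to be a finite positive combination of uniform laws on closed boxes, with all boxes pairwise disjoint.

For $h>0$, a box of $\sigma_j$-mass $v$ contains at least $v/h-1$ disjoint closed slabs of mass $h$. For all small $h$ we can therefore select $n_j=\lfloor(1-\delta)c_j/h\rfloor$ such slabs $C_{j,l}$. The discarded mass is at most $\frac32\delta c_j+h$. Hence, for small $h$,
$$\Big\|R|_{E_j}-h\sum_{l\le n_j}\mathrm{Unif}(C_{j,l})\Big\|\le3\delta c_j .$$
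Do the same for $R'$ with the same $h$, obtaining boxes $C'_{j,l}$.

Each $C_{j,l}$ is mapped onto $C'_{j,l}$ by an orientation-preserving affine map. Enlarge the boxes slightly to disjoint smooth closed discs whose affine images are also disjoint. The disc theorem [17, Ch. 8, §3] states that, for $m\ge2$, two orientation-preserving embeddings of a finite disjoint union of closed $m$-discs in $\mathbb R^m$ differ by a compactly supported diffeomorphism.

So a single diffeomorphism $\hat e$ extends all the affine maps. It sends $\mathrm{Unif}(C_{j,l})$ to $\mathrm{Unif}(C'_{j,l})$, and the total error is at most $6\delta\sum_jc_j=\varepsilon$. ∎
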